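# With a Little Extra Speed, Any Online Scheduler Can Quote Due Dates at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** A make-to-order company must promise a due date when an order arrives, and must then keep the promise. Bansal, Chan and Pruhs showed how to do this competitively on one machine. We determine the worst-case cost of such promises in general preemptive systems with $m$ time-shared resources, including job shops, networks, and parallel jobs with precedence constraints. We assume that a job's requirements are known on release, and that densities (weight per unit of work) lie in a known range of ratio $k$.

Our main result is a black-box reduction. Given *any* online unit-speed scheduler and $\epsilon$ extra speed, we quote due dates that are never missed, with weighted quoted lead time $O(\log(2mk)/\epsilon)$ times the scheduler's weighted flow time. The factor does not depend on the number of jobs or of operations. If a job can be made in several ways, the reduction may start one backup copy of it. The factor is optimal for $\epsilon\ge (mk)^{-1/3}$ and $mk\ge 8$, even for randomized algorithms. The upper bound extends to weighted $L_p$ norms with a further factor $p$.

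Thus every competitive flow time algorithm for such a system yields a competitive due date algorithm. We also show that speed $\Theta(\log (2mk))$ is necessary and sufficient for constant-competitive due date quotation in job shops.

**Keywords** Online algorithms · Due date quotation · Job shops · Resource augmentation · Black-box reductions

## 1 Introduction

Consider a workshop that makes furniture to order. Each order follows its own route through cutting, assembly and finishing, and may return to a station several times. Suppose that the workshop has a dispatching rule that gets orders out quickly on average. A customer now asks when her table will be ready. The rule gives no answer, since good rules let urgent orders overtake earlier ones, and this can happen at every station. Does the workshop need a new rule, designed for its own layout, before it can make promises? How much longer will the promised waits be than the present ones?

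Formally, jobs arrive online. Job $J_j$ has a release time $r_j$ and a weight $c_j$, and its processing requirements are revealed on release. It must be given a due date $d_j$ before any further job is seen, and it must be completed by $d_j$. Its *quoted lead time* is $\ell_j=d_j-r_j$. Its *flow time* $f_j$ in a schedule is its completion time minus $r_j$. We wish to minimize $\sum c_j\ell_j$, or more generally
$$\|\ell\|_p=\Big(\sum_j c_j\ell_j^p\Big)^{1/p},\qquad 1\le p<\infty .$$
An algorithm is *$s$-speed $R$-competitive* if, with resources of speed $s$, its objective is at most $R$ times the offline optimum at speed 1 [11]. Offline, lead time and flow time have the same optimum. Online, the flow time problem is a relaxation of the lead time problem.

Bansal, Chan and Pruhs [4] studied the gap between the two problems on one machine. Let $k$ be the ratio of the largest to the smallest density, where density is weight divided by work. For fixed $\epsilon>0$ their algorithm BIT is $(1+\epsilon)$-speed $O(\log k)$-competitive, and no deterministic constant-speed algorithm is asymptotically better. They closed by asking what effect due dates have on other scheduling problems. We answer this for lead time objectives, in all systems that consist of $m$ preemptive, time-shared resources. Section 2.1 gives the model. Throughout, the range of densities is known in advance, and logarithms are to base 2.

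**Adding Due Dates to a Scheduler** Let $A$ be any online scheduler of speed $s$, with flow times $f_j$. We give a deterministic algorithm RESERVE of speed $s+\epsilon$ that meets all of its due dates and guarantees, on every instance,
$$\|\ell\|_p= O\!\left(\frac{p\,s\log(2mk)}{\epsilon}\right)\cdot\|f\|_p$$
(Theorem 4). No job finishes later than it does under $A$. The quotes use nothing about $A$ except which jobs it has completed so far, and $A$ need not be competitive. When a job can be made in several ways, RESERVE may start one backup copy of it. No work is duplicated when each job has a fixed route.

For $p=s=1$, $mk\ge8$ and $\epsilon\ge(mk)^{-1/3}$, the factor is optimal up to a constant. This holds in flow shops, even for randomized algorithms that know $A$ completely (Theorem 5). A factor $\Omega(\log m)$ is needed at constant speed even when all jobs have unit weight and the same number of unit operations (Theorem 6).

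One might expect the uncertainty in a completion time to accumulate along a job's route, and the cost of a promise to grow with it. Our bound has no dependence on the length of the route.

**Competitive Algorithms** The reduction turns flow time algorithms into due date algorithms. For example, for unweighted parallel jobs given as directed acyclic graphs (DAGs) on identical processors, it gives a $(1+\epsilon)$-speed $O(\log (2k)/\epsilon^4)$-competitive algorithm, whatever the number of processors. Section 3.1 gives this and two applications to networks.

The same analysis applies when there is no scheduler $A$. It gives an $O(p\log(2mk))$-speed 1-competitive due date algorithm for every system in our model. For $p=1$, this speed is necessary for any constant ratio in job shops (Theorem 9).

**Related Previous Work** The surveys [12, 15] describe a large literature on due date management, much of it based on simulation or stochastic models. Worst-case analysis began with Keskinocak, Ravi and Tayur [14], who maximize revenue on one machine; see also [18]. Kaminsky and Lee [13] give conditions under which single-machine quotation heuristics are asymptotically optimal. Eden, Feldman, Fiat and Taub [7] fix a job's whole execution interval on arrival, on identical machines, and obtain logarithmic ratios for total completion time. Such bounds do not imply bounds on lead time. We know of no earlier competitive bound on quoted lead time for job shops or DAG jobs.

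For jobs that come with their own deadlines, Azar et al. [3] reduce scheduling with commitment to scheduling without it, by simulation. Their commitments are made some time after arrival. Chen et al. [6] show that commitment on arrival rules out a bounded ratio for throughput. Flow time without due dates has been studied in very general environments; see [8, 10] and the references there.

We use three earlier ideas. Running a flow time algorithm beside a slow processor that guarantees the due dates comes from BIT [4]. Accepting a request when it can afford exponential congestion prices is due to Awerbuch, Azar and Plotkin [2]. Averaging over the starting delay of a job comes from packet routing and job shop scheduling [16, 17]. The new step is to price *cancellable* reservations, and to charge each refusal to the time for which the obstructing jobs remain unfinished under an arbitrary scheduler.

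## 2 Adding Due Dates to a Scheduler

### 2.1 The Model

There are $m$ resources. A *plan* $\pi$ is one way of making a job. It consists of a *length* $\delta(\pi)>0$ and a Borel function $u:[0,\delta(\pi))\to[0,1]^m$, which the reader may take to be piecewise constant. Here $u_i(x)$ is the fraction of resource $i$ needed to advance at unit rate from position $x$. We set $u=0$ outside $[0,\delta(\pi))$. The *work* of the plan on resource $i$, and its total work, are
$$w_i(\pi)=\int u_i(x)\,dx,\qquad w(\pi)=\sum_{i=1}^m w_i(\pi).$$

An instance is a finite sequence of jobs, indexed in order of arrival. Each job has a nonempty set of plans, revealed on release. After scaling the weights, the assumption on densities is that
$$1\le c_j/w(\pi)\le k\qquad\text{for every plan $\pi$ of every job $J_j$.}\tag{1}$$

A *schedule of speed $s$* advances released jobs along their plans at rates in $[0,s]$. A job at position $x$ that advances at rate $\gamma$ uses $\gamma u_i(x)$ of resource $i$. The total use of each resource must be at most $s$ at all times. A job is complete when it reaches the end of a plan. This plan need only be determined in hindsight, so a scheduler may choose a route one step at a time. A schedule may also run several copies of a job, and the job is then complete when one copy is. Copies do not help the offline optimum, and our lower bounds allow them.

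For example, in a preemptive *job shop* each job has one plan. The vector $u(x)$ is the unit vector of the machine that performs the operation at position $x$. Alternative routes give several plans. A job that needs several resources at once has several nonzero coordinates. As in [4], fractional rates are realized by time-sharing.

We need only two facts about schedules, both immediate from the definition.

**Observation 1** *Suppose that a schedule of speed $s$ completes each job $J_j$ along plan $\pi_j$ with flow time $f_j$. Then $\delta(\pi_j)\le sf_j$. Moreover, for every interval $I$ and resource $i$,*
$$\sum_{j:\,[r_j,r_j+f_j]\subseteq I}w_i(\pi_j)\le s|I|.$$

### 2.2 The Algorithm RESERVE and Its Analysis

BIT gives each density class a first-come-first-served queue on the slow processor. This works on one machine because all jobs of a class compete with each other. In a shop, two jobs may compete at a few operations or at none. We therefore give each job its own backup timetable in the extra capacity, and use prices to measure how much the timetables interfere.

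Fix $\epsilon>0$ and $p\ge1$, and let
$$\rho=\frac{\epsilon}{\log(4mk)},\qquad b=1+\frac1p .$$
A *booking* for $J_j$ consists of a plan $\pi$ of $J_j$ and a Borel set of times $E\subseteq[r_j,\infty)$ of measure $\delta(\pi)/\rho$. It prescribes advancing the plan at rate $\rho$ during $E$ and pausing at other times. Its *profile* is
$$v_i(t)=u_i\big(\rho\,|E\cap(-\infty,t)|\big)\quad\text{for }t\in E,$$
and $v_i(t)=0$ otherwise. Thus $0\le v_i\le 1$ and $\rho\int v_i(t)\,dt=w_i(\pi)$.

RESERVE keeps a set of *live* bookings. Given this set, the *load* $U_i(t)$ is the sum of their profiles $v_i(t)$. The *price* of resource $i$ at time $t$ is
$$\lambda_i(t)=2^{U_i(t)}-1 .$$
A time $t$ is *full* if $\lambda_i(t)>mk$ for some $i$. A new booking for $J_j$ is *affordable* if $E$ contains no full time and
$$\rho\sum_i\int v_i(t)\lambda_i(t)\,dt\le c_j .\tag{2}$$

**Setting Due Dates** When $J_j$ is released, find the smallest integer $a$ for which $J_j$ has an affordable booking inside the *window* $[r_j+b^{a-1},\,r_j+b^a)$. Make such a booking live, and quote $d_j=r_j+b^a$.

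This integer exists. All prices vanish in sufficiently late windows, so every large $a$ qualifies. By (1), each plan has length at least $w(\pi)/m\ge c_j/(mk)$, so very negative values of $a$ do not.

**Processing Jobs** RESERVE time-shares each resource between a part of speed $s$ and a part of speed $\epsilon$.

- The first part runs $A$, exactly as if the second part did not exist.
- The second part executes the live bookings. The booking of $J_j$ ceases to be live when $A$ completes $J_j$ or at time $d_j$, whichever comes first.

When a job has only one plan, the two copies are notional. We keep the real job at the larger of their two positions. At almost every time it has the position and the rate of one of the copies, so it uses no more resources than they do.

**Observation 2** *The live bookings can be executed with speed $\epsilon$, and every job is completed by its due date.*

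*Proof* A new booking raises each load by at most 1, and only at times when all loads are at most $\log(1+mk)$. Removing a booking only lowers loads. Hence $U_i(t)\le\log(1+mk)+1\le\log(4mk)$ always holds. The bookings therefore use $\rho U_i(t)\le\epsilon$ of resource $i$, and each runs at rate $\rho\le\epsilon$. If $A$ has not completed $J_j$ by $d_j$, then the booking of $J_j$ has been executed in full. □

We now bound the lead times. Let $U^j_i$ and $\lambda^j_i$ be the loads and prices just before $J_j$ is booked. Let $S_j$ be the set of indices of the jobs whose bookings are live at that moment. Write $E_j$ and $v_{ji}$ for the set of times and the profile of the booking chosen for $J_j$, and define
$$y_{ji}(t)=2^{U^j_i(t)}\,v_{ji}(t),\qquad Y_{ji}=\int y_{ji}(t)\,dt .$$
These quantities are fixed at the release of $J_j$. The first lemma shows that they account for all later prices, in whatever order bookings are cancelled.

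**Lemma 1** *For every job $J_j$:*

(a) $\sum_iY_{ji}\le 2c_j/\rho$;

(b) $\lambda^j_i(t)\le\sum_{h\in S_j}y_{hi}(t)$ *for all $i$ and $t$.*

*Proof* (a) Let $\pi$ be the booked plan. Since $2^{U^j_i}=\lambda^j_i+1$, the quantity $\rho\sum_iY_{ji}$ equals the left side of (2) plus $w(\pi)$. Each of these is at most $c_j$, by (2) and (1).

(b) Fix $i$ and $t$. Let $h_1<\dots<h_n$ be the elements of $S_j$, and let $V_q=\sum_{q'\le q}v_{h_{q'}i}(t)$, with $V_0=0$. The bookings $h_1,\dots,h_{q-1}$ were made before booking $h_q$ and are still live. So they were live when $h_q$ was booked, and $V_{q-1}\le U^{h_q}_i(t)$. Since $2^x-1\le x$ on $[0,1]$,
$$2^{V_q}-2^{V_{q-1}}\le 2^{V_{q-1}}v_{h_qi}(t)\le y_{h_qi}(t).$$
Summing over $q$ proves the claim, because $\lambda_i^j(t)=2^{V_n}-1$. □

Next we show that a refusal implies high *average* prices in the window. This removes the order of a job's operations from the analysis. Define the *padded work* of a plan by
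$$\hat w_i(\pi)=w_i(\pi)+w(\pi)/m .$$

**Lemma 2** *Suppose that $J_j$ has no affordable booking inside a window $W$. Then every plan $\pi$ of $J_j$ with $\delta(\pi)\le\rho|W|/4$ satisfies*
$$c_j|W|\le4\sum_i\hat w_i(\pi)\int_W\lambda^j_i(t)\,dt .$$

*Proof* Let $G$ be the set of times in $W$ that are not full. Suppose first that $|G|<|W|/2$. Then $\sum_i\int_W\lambda_i^j\ge mk|W|/2$. By (1), $\hat w_i(\pi)\ge c_j/(mk)$ for every $i$, and the claim follows.

Now suppose that $|G|\ge|W|/2$. Let $g(t)=|G\cap(-\infty,t)|$ be a clock that stops outside $G$. For $0\le\theta\le|W|/4$, define
$$E^\theta=\{t\in G:\ \theta\le g(t)<\theta+\delta(\pi)/\rho\}.$$
Since $\theta+\delta(\pi)/\rho\le|G|$, this set has measure $\delta(\pi)/\rho$. So $(\pi,E^\theta)$ is a booking inside $W$, and its profile at $t\in G$ is $u_i(\rho(g(t)-\theta))$. It contains no full time, so it must violate (2). Integrating over $\theta$ gives
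$$\frac{c_j|W|}{4}\le\sum_i\int_G\lambda^j_i(t)\int_0^{|W|/4}\rho\,u_i\big(\rho(g(t)-\theta)\big)\,d\theta\,dt .$$
The inner integral is at most $w_i(\pi)\le\hat w_i(\pi)$. □

The main lemma compares the quotes with an arbitrary schedule. This schedule need not be the one that causes the cancellations, a freedom that we use in Sect. 3.2.

**Lemma 3** *Suppose that due dates are set as above, and that the booking of each job $J_j$ is live from its creation until time $r_j+z_j$. Let $f_j$ be the flow times of any schedule of speed $s$ for the same jobs, and let $K=120\,ps/\rho$. Then*
$$\|\ell\|_p\le 2K\|z\|_p+16K\|f\|_p .$$

*Proof* Let $\pi_j$ be the plan along which that schedule completes $J_j$. Call $J_j$ *quick* if $f_j\le\ell_j/(8K)$. Every other job satisfies
$$c_j\ell_j^p\le 8K\,c_j\ell_j^{p-1}f_j .\tag{3}$$

Let $J_j$ be quick. It had no affordable booking in the window preceding the one that it received, namely
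$$W_j=[r_j+\ell_j/b^2,\ r_j+\ell_j/b).$$
This window has length $\ell_j/(pb^2)\ge\ell_j/(4p)$. By Observation 1,
$$\delta(\pi_j)\le\frac{s\ell_j}{8K}=\frac{\rho\ell_j}{960p}\le\frac{\rho|W_j|}4 ,$$
so Lemma 2 applies to $\pi_j$ and $W_j$.

Say that $J_h$ *blocks* $J_j$, written $h\to j$, if $h\in S_j$ and $E_h$ meets $W_j$. In that case
$$r_h\le r_j\le r_h+z_h\qquad\text{and}\qquad \ell_j\le b^2\ell_h\le4\ell_h .\tag{4}$$
The first statement holds because the booking of $J_h$ is live when $J_j$ arrives. The second holds because $r_h+\ell_h\ge r_j+\ell_j/b^2$ and $r_h\le r_j$.

If $h\in S_j$ does not block $J_j$, then $y_{hi}$ vanishes on $W_j$. Thus Lemma 2 and Lemma 1(b) give
$$c_j\ell_j\le4pb^2\sum_{h:\,h\to j}\ \sum_i\hat w_i(\pi_j)Y_{hi}.$$
Multiply by $\ell_j^{p-1}$. By (4), $b^2\ell_j^{p-1}\le b^{2p}\ell_h^{p-1}\le e^2\ell_h^{p-1}$. Since $4e^2<30$, we obtain
$$c_j\ell_j^p\le30p\sum_{h:\,h\to j}\ell_h^{p-1}\sum_i\hat w_i(\pi_j)Y_{hi}.\tag{5}$$

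We next bound the amount of work that one job can block. Fix $h$. By (4), each quick job blocked by $J_h$ has $f_j\le\ell_h/(2K)$. In the given schedule it is therefore released and completed within
$$[\,r_h,\ r_h+z_h+\ell_h/(2K)\,].$$
By Observation 1, the sum of $w_i(\pi_j)$ over these jobs is at most $s(z_h+\ell_h/(2K))$ for every $i$. Averaging over $i$ gives the same bound for the sum of $w(\pi_j)/m$. Hence, for every $i$,
$$\sum_{j\text{ quick}:\ h\to j}\hat w_i(\pi_j)\le2s\Big(z_h+\frac{\ell_h}{2K}\Big).\tag{6}$$

Sum (5) over the quick jobs and exchange the order of summation. By (6) and Lemma 1(a),
$$\begin{aligned}
\sum_{j\text{ quick}}c_j\ell_j^p
&\le 30p\sum_h\ell_h^{p-1}\cdot2s\Big(z_h+\frac{\ell_h}{2K}\Big)\cdot\frac{2c_h}{\rho}\\
&=K\sum_hc_h\ell_h^{p-1}z_h+\frac12\sum_hc_h\ell_h^p .
\end{aligned}$$
Add (3) for the remaining jobs, and move the last term to the left. By Hölder's inequality,
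$$\frac12\|\ell\|_p^p\le K\sum_jc_j\ell_j^{p-1}(z_j+8f_j)\le K\|\ell\|_p^{p-1}\big(\|z\|_p+8\|f\|_p\big).$$
Dividing by $\frac12\|\ell\|_p^{p-1}$ completes the proof. □

**Theorem 4** *Consider any system of $m$ resources as in Sect. 2.1, with densities satisfying (1). Let $A$ be any online scheduler of speed $s$, with flow times $f_j$. For any $\epsilon>0$ and $p\ge1$,* RESERVE *has speed $s+\epsilon$, completes each job $J_j$ by time $\min\{d_j,r_j+f_j\}$, and satisfies*
$$\|\ell\|_p\le\frac{2160\,p\,s\log(4mk)}{\epsilon}\,\|f\|_p .$$

*Proof* The speed and the completion times follow from Observation 2 and the fact that $A$ runs undisturbed. Apply Lemma 3 to the schedule of $A$. Since $z_j=\min\{\ell_j,f_j\}\le f_j$, we get $\|\ell\|_p\le18K\|f\|_p$, which is the stated bound. □

The bound holds instance by instance. It therefore also holds in expectation for randomized schedulers and for any distribution of arrivals.

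The analysis is unchanged if RESERVE tests only the bookings $E^\theta$ from Lemma 2. If plans are piecewise constant, the left side of (2) is continuous and piecewise linear in $\theta$. So when plans are listed explicitly, each window can be tested by checking breakpoints.

### 2.3 Lower Bounds

We show that the factor in Theorem 4 is optimal for $p=s=1$. The first construction combines the two adversaries of [4]: batches of increasing importance, followed by a stream of urgent jobs. A randomized algorithm must meet its due dates with probability 1, and the adversary is oblivious.

**Theorem 5** *Let $m,k$ be positive integers, let $\epsilon>0$, and let $L=\lfloor\log(\min\{1,\epsilon\}^2mk)\rfloor$. There is a class of $m$-machine flow shop instances satisfying (1), and an online unit-speed scheduler $A$ with flow times $f_j$, such that the following holds. If a randomized $(1+\epsilon)$-speed due date algorithm has $\mathbb E\|\ell\|_1\le R\|f\|_1$ on every instance of the class, then $R\ge L/(448\epsilon)$.*

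*In particular, $R=\Omega(\log(mk)/\epsilon)$ when $mk\ge8$ and $\epsilon\ge(mk)^{-1/3}$.*

*Proof* We may assume $L\ge1$. A job of integer weight $c\in[1,mk]$ has unit operations on machines $1,2,\dots,\lceil c/k\rceil$, in this order, and no work on later machines. Such a job satisfies (1). At each integer time, $A$ starts a heaviest waiting job on machine 1. That job then proceeds without waiting, and finishes within $m$ time units.

Choose an integer $N\ge m^2k$ large enough that $T=\lfloor NL/(4\epsilon)\rfloor$ is at least $NL/(5\epsilon)$. Present batches $B_1,\dots,B_L$ in order at time 0, where $B_q$ has $N$ jobs of weight $2^q$. If the input ends after $B_q$, the cost of $A$ is at most
$$\sum_{a=1}^q N2^a\cdot(q-a+2)N\le6N^22^q .$$
The due dates in $B_q$ thus have expected sum at most $6RN^2$. This remains true if the input continues, because these dates are quoted before later jobs are seen.

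Suppose that $R<L/(448\epsilon)$, and present all $L$ batches. Let $X$ be the number of their jobs that are due by time $T$. By Markov's inequality,
$$\mathbb E[NL-X]\le 6RN^2L/T\le30\epsilon RN<NL/2,$$
so $\mathbb EX>NL/2$. If $\epsilon\ge1$, the capacity of machine 1 gives $X\le2\epsilon T\le NL/2$, a contradiction.

If $\epsilon<1$, also release a job of weight $mk>2^L$ at each of the times $0,1,\dots,T-1$, after the batches. Scheduler $A$ starts each of these stream jobs at once, which delays every batch job by $T$. Its cost is at most
$$Tm^2k+2^{L+1}NT+6N^22^L\le\frac{7\cdot2^LN^2L}{\epsilon}\le7\epsilon\,mkN^2L .$$

Let $Z=\max\{0,X-\epsilon T\}$, so that $\mathbb EZ\ge NL/4$. The due date algorithm spends at least $X$ units of the work of machine 1 on batch jobs by time $T$. For $t\ge0$, it therefore completes at most $(1+\epsilon)(T+t)-X$ stream jobs by time $T+t$. So at least $Z-2t$ of them are unfinished at that time. Integrating over $t$ shows that their lead times sum to at least $Z^2/4$.

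By convexity, the expected cost of the algorithm is at least $mkN^2L^2/64$. Dividing by the cost of $A$ gives $R\ge L/(448\epsilon)$, a contradiction. □

The jobs above differ widely in weight and length. The dependence on $m$ persists without such differences.

**Theorem 6** *Let $L\ge1$ be an integer and let $m\ge3\cdot4^L$. Consider $m$-machine job shops in which every job has weight 1, release time 0, and $2^L$ unit operations. Every randomized $s$-speed due date algorithm has competitive ratio at least $L/(32s)$ for total lead time. This holds even relative to an online unit-speed scheduler.*

*Proof* Let $H=2^L$, and call $H$ of the machines *shared*. To form batch $B_q$, for $q=1,\dots,L$, split the shared machines into $2^q$ equal blocks. Extend each block to a route of $H$ machines by adding machines that are used by no other route. Put $H$ jobs on each route. Altogether this uses at most $H+2H^2\le m$ machines.

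The routes of one batch are disjoint, so pipelining completes the batch within $2H$ time units. Present the batches in order. If the input ends after $B_q$, the scheduler that runs them in reverse order has total flow time at most
$$\sum_{a=1}^qH2^a\cdot2H(q-a+1)\le8H^22^q .$$

Let $R$ be the ratio of the due date algorithm relative to this scheduler. The $H2^q$ due dates in $B_q$ have expected average at most $8RH$. So in expectation at least half of them are at most $16RH$. Each of these jobs has $H/2^q$ work on the shared machines.

When all batches are presented, the expected shared work due by time $16RH$ is thus at least $LH^2/2$. The shared machines can do at most $16sRH^2$ work by then. Hence $R\ge L/(32s)$. □

## 3 Competitive Algorithms

### 3.1 Algorithms from Known Flow Time Results

Since lead time and flow time have the same offline optimum, Theorem 4 has the following consequence.

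**Corollary 7** *Consider a class of instances in the model of Sect. 2.1 that satisfy (1). Suppose that it has an $s$-speed $R$-competitive algorithm for the weighted $L_p$ norm of flow time. Then, for every $\epsilon>0$, it has an $(s+\epsilon)$-speed $O(Rps\log(2mk)/\epsilon)$-competitive algorithm for the weighted $L_p$ norm of quoted lead time.*

On one machine, Highest Density First is $(1+\epsilon)$-speed $(1+1/\epsilon)$-competitive for weighted flow time [5]. For $\epsilon\le1$, Corollary 7 then gives the ratio $O(\log(2k)/\epsilon^2)$, which is the order of the bound in [4, Theorem 3].

For new applications we use the following results, where $0<\epsilon\le1$.

- *Parallel jobs.* Each job is a DAG of preemptive sequential tasks, to be run on identical processors. There is a $(1+\epsilon)$-speed $O(1/\epsilon^3)$-competitive algorithm for total flow time [1].
- *Bandwidth sharing.* Each job uses a fixed nonempty set of at most $\kappa$ resources simultaneously, such as the links of a path. The rates of the jobs that use a resource sum to at most its speed. Proportional Fairness is $(2\kappa+\epsilon)$-speed $O(\kappa/\epsilon)$-competitive for weighted flow time [10].
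- *Tree networks.* Each job is forwarded from the root of a tree, through identical routers, to one of the identical machines at the leaves. For fixed $\epsilon$ there is a $(1+\epsilon)$-speed $O(1)$-competitive algorithm for total flow time [9].

**Corollary 8** *Let $0<\epsilon\le1$. There are due date algorithms with the following guarantees.*

(a) *For unweighted parallel jobs whose total sizes lie in a known range of ratio $k$: speed $1+\epsilon$ and ratio $O(\log(2k)/\epsilon^4)$ for total lead time.*

(b) *For bandwidth sharing on $m$ resources under (1): speed $2\kappa+\epsilon$ and ratio $O(\kappa^2\log(2mk)/\epsilon^2)$ for weighted lead time.*

(c) *For tree networks with $m$ nodes, fixed $\epsilon$, and unweighted jobs whose sizes lie in a known range of ratio $k$: speed $1+\epsilon$ and ratio $O(\log(2mk))$ for total lead time.*

*In (a) and (b) no work is duplicated. In (c) a job may have one backup copy.*

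*Proof* We apply Corollary 7, giving extra speed $\epsilon/2$ to the flow time algorithm and $\epsilon/2$ to the bookings.

(a) Treat the $P$ processors as one resource. A plan is a unit-speed schedule of the job alone, with $u(x)$ the fraction of the processors that are busy. All plans of a job have the same work, so (1) holds after scaling, with $m=1$. Every real schedule is a schedule in our model. Conversely, a speed-$s$ schedule in our model runs each task at rate at most $s$, and all tasks at total rate at most $sP$. It can therefore be realized by time-sharing.

To merge the two copies of a job, give each task the larger of its two amounts of progress. This respects precedence, because a task advances in a copy only after its predecessors are complete in that copy.

(b) Each job has one plan, whose function $u$ is a constant 0–1 vector.

(c) The resources are the routers and machines, and the plans are the routes to the leaves. The work of a plan lies between the size of the job and $m$ times that size. So the density ratio is at most $mk$, and $\log(2m\cdot mk)=O(\log(2mk))$. □

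### 3.2 Arbitrary Systems and Job Shops

With enough speed, the bookings alone form a good schedule, and no flow time algorithm is needed.

**Theorem 9** *For every system of $m$ resources as in Sect. 2.1, with densities satisfying (1), and every $p\ge1$, there is a deterministic $O(p\log(2mk))$-speed 1-competitive algorithm for the weighted $L_p$ norm of quoted lead time. It runs one copy of each job and fixes the job's whole timetable on release.*

*For $p=1$, every $O(1)$-competitive algorithm for $m$-machine job shops needs speed $\Omega(\log(2mk))$, even if it is randomized.*

*Proof* Set due dates as in RESERVE, with $\epsilon=2160\,p\log(4mk)$, so that $\rho=2160p$. Omit $A$, and keep each booking live until its due date. By the proof of Observation 2, speed $\epsilon$ suffices and all due dates are met.

Apply Lemma 3 to any unit-speed schedule, with flow times $f_j$. Here $z_j=\ell_j$ and $K=1/18$, so
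$$\|\ell\|_p\le\tfrac19\|\ell\|_p+\tfrac89\|f\|_p .$$
Thus $\|\ell\|_p\le\|f\|_p$.

For the lower bound, we may round $k$ down to an integer and assume that the speed $s$ is at least 2. Theorem 5 with $\epsilon=s-1$ gives a ratio of $\Omega(\log(mk)/s)$ relative to a unit-speed schedule, and hence relative to the optimum. □

## 4 Conclusions

For weighted lead time in preemptive systems with extra speed, quoting can be separated from scheduling. Any scheduler can be given reliable due dates at a cost logarithmic in the number of resources and the density ratio, and in the worst case this cost is necessary.

We have not given a polylogarithmically competitive algorithm for general job shops at speed $1+\epsilon$. Corollary 7 shows that, for ratios polylogarithmic in $mk$, such algorithms exist for every fixed $\epsilon$ exactly when they exist for flow time. We do not know whether the factor $p$ in Theorem 4 is needed. It would also be interesting to find a similar reduction for systems with setup times or batching, where the work of different jobs is not additive.
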